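# A short proof of uniform weak sharp minima for piecewise linear multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Yang and Zheng proved that a piecewise linear multiobjective problem with the componentwise order has uniform bounded weak sharp minima on a polyhedral set of weak Pareto optimal values exactly when the solution mapping is inner semicontinuous on that set. They also treated Pareto optimal values for an arbitrary closed convex pointed ordering cone, obtaining bounded results for convex-like objectives and a global result for convex data. We give short proofs of these theorems in any normed decision space, using only Hoffman's error bound and textbook convexity. The argument also shows that, under inner semicontinuity, the bound holds for all decision vectors $x$ with a constant of order $1+\|x\|$.

**Key words.** Multiobjective optimization, uniform weak sharp minima, Hoffman's bound, polyhedron.

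**AMS subject classifications.** 49K40, 90C29, 90C31

## 1. Introduction and main results

A scalar problem has weak sharp minima when the excess of the objective over its optimal value dominates a multiple of the distance to the solution set [2]. A multiobjective problem has many optimal values, each with its own solution set, and one may ask for a single constant that serves them all.

Let $X$ be a real normed space and $C\subset\mathbb R^n$ a closed convex pointed cone. Let $f=(f_1,\dots,f_n)$ and $\varphi_1,\dots,\varphi_k$ be piecewise linear on $X$, and consider

$$
C\text{-}\min f(x)\quad\text{subject to}\quad x\in\Omega:=\{x\in X:\varphi_j(x)\le0,\ j=1,\dots,k\}.\tag{P}
$$

With $Z:=f(\Omega)$, the sets of Pareto and weak Pareto optimal values are

$$
V=\{y\in Z: Z\cap(y-C)=\{y\}\},\qquad V_w=\{y\in Z: Z\cap(y-\operatorname{int}C)=\emptyset\}.
$$

Euclidean spaces carry the $\ell_1$-norm; another norm would only change constants. The closed unit balls of $\mathbb R^n$ and $X$ are $B$ and $B_X$, and $[\,\cdot\,]_+$ is the componentwise positive part. Put

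$$
S(y):=\Omega\cap f^{-1}(y-C),\qquad \psi(x,y):=d(f(x)-y,-C)+\sum_{j=1}^k[\varphi_j(x)]_+ .
$$

For $C=\mathbb R^n_+$, the first term of $\psi$ is $\sum_i[f_i(x)-y_i]_+$.

Bounds on the distance to the whole solution set were obtained for linear problems in [4] and for piecewise linear problems in [13, 14]. Hu, Yang and Zheng [8] introduced the following notions, which concern the individual sets $S(y)$.

**Definition 1.1.** Let $A\subset V_w$, and consider the inequality

$$
\kappa\, d(x,S(y))\le\psi(x,y).\tag{1.1}
$$

Problem (P) has

- *uniform global weak sharp minima on $A$* if some $\kappa>0$ satisfies (1.1) on $X\times A$;
- *uniform bounded weak sharp minima on $A$* if, for each $r>0$, some $\kappa>0$ satisfies (1.1) on $rB_X\times(A\cap rB)$;
- *near uniform bounded weak sharp minima on $A$* if, for each $\varepsilon>0$, the bounded property holds on $A\setminus O_\varepsilon$ for some $\varepsilon$-small subset $O_\varepsilon$ of $A$ (see Section 2).

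A multifunction $M$ is *inner semicontinuous on $A$* if, for all $y\in A$ and $x\in M(y)$, one has $d(x,M(y'))\to0$ as $y'\to y$ in $A$.

We reprove the main results of [8], which are as follows.

1. Let $C=\mathbb R^n_+$, and let $A\subset V_w$ be a finite union of convex polyhedra, for instance $V_w$ itself. The bounded property on $A$ is equivalent to inner semicontinuity of $S$ on $A$, and to a Lipschitz property of $S$. The near uniform property always holds [8, Theorems 3.4–3.6 and 3.8].
2. Let $f$ be $C$-convex-like on $\Omega$, that is, let $Z+C$ be convex. Then $C$ can be enlarged to a pointed polyhedral cone without changing $V$ or $V_w$. Inner semicontinuity on $V$ gives the bounded property on $V$, and the near uniform property on $V$ always holds [8, Theorems 4.1 and 4.2].
3. If $f$ is $C$-convex and the $\varphi_j$ are convex, the global property holds on $V$ [8, Theorem 4.3].

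The proofs in [8] are the only ones we know. They use a long inductive construction of partitions, two results of Zheng and Ng [14] on piecewise linear functions and distance functions, structure theorems for Pareto sets [13, 15], and the Arrow–Barankin–Blackwell density theorem [1]. None of these is needed here. The partition is read off from the signs of finitely many affine functions. The error bound comes from applying Hoffman's theorem first in $x$ and then in $(x,y)$. The density theorem is replaced by a short induction on dimension.

Several ideas are borrowed. From [8] we keep the plan of partitioning the optimal values and reaching the boundary of each part by inner semicontinuity, as well as the use of finitely many faces to enlarge $C$. Lemma 2.2 and its proof are due to Robinson [10]; see also [5, Theorem 4]. The passage from inner semicontinuity to Lipschitz continuity on a convex set is known for polyhedral multifunctions from Gowda and Sznajder [6] and Robinson [11]. We prove the case we need directly.

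Section 2 collects three elementary lemmas. Section 3 treats polyhedral orders and Section 4 general ones.

## 2. Hoffman's bound and partitions of a polyhedron

A *convex polyhedron* in a normed space is the solution set of finitely many continuous affine inequalities. A *polyhedron* is a finite union of convex polyhedra. A map $g:U\to\mathbb R^m$ is *piecewise linear* if $U$ is a finite union of nonempty convex polyhedra, called *pieces*, on each of which $g$ agrees with a continuous affine map. By intersecting pieces, finitely many such maps can be given common pieces.

We use the separation theorem and two facts about convex polyhedra in finite dimensions: they have finitely many faces, and their affine images and sums are convex polyhedra [12, Section 19]. The only other result we quote is the following.

**Hoffman's theorem** [7]. *For every linear map $G$ from a finite-dimensional normed space to $\mathbb R^m$ there is $H>0$ such that every solvable system $Gv\le b$ has a solution with $\|v\|\le H\|[-b]_+\|$.*

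**Lemma 2.1.** *Let $P$ be a convex polyhedron in a normed space $Y$, and let $g:Y\to\mathbb R^m$ be continuous and affine. Then $g(P)$ and $D:=g(P)+\mathbb R^m_+$ are convex polyhedra. Moreover, there is $H>0$ such that for all $u\in P$ and $b\in D$ some $u'\in P$ satisfies*

$$
g(u')\le b,\qquad \|u-u'\|\le H\|[g(u)-b]_+\|.
$$

*Proof.* Write $P=\{u:Ru\le t\}$ with $R$ linear, and let $G$ be the linear part of $g$. Choose a finite-dimensional subspace $Y_0$ with $(R,G)(Y_0)=(R,G)(Y)$. Then $g(P)=g(P\cap Y_0)$, which gives the first assertion. For $u\in P$ and $b\in D$, the system

$$
Rv\le t-Ru,\qquad Gv\le b-g(u)
$$

is solvable in $Y$, hence in $Y_0$. Since $t-Ru\ge0$, Hoffman's theorem gives a solution with $\|v\|\le H\|[g(u)-b]_+\|$. Take $u'=u+v$. $\square$

**Lemma 2.2.** *Let $g:U\to\mathbb R^m$ be piecewise linear. There are $H,\delta>0$ such that for every $u\in U$ with $\|[g(u)]_+\|<\delta$ some $u'\in U$ satisfies $g(u')\le0$ and $\|u-u'\|\le H\|[g(u)]_+\|$.*

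*Proof.* It suffices to treat one piece $P$. If $0\in D:=g(P)+\mathbb R^m_+$, apply Lemma 2.1. Otherwise take $\delta=d(0,D)>0$. Since $[g(u)]_+\in D$ for all $u\in P$, no point of $P$ then satisfies the hypothesis. $\square$

Nonempty convex polyhedra $Q_1,\dots,Q_\nu$ form a *partition* of $A\subset\mathbb R^n$ if

$$
A=\bigcup_v Q_v,\qquad \operatorname{ri}Q_v\cap Q_{v'}=\emptyset\quad(v\ne v').
$$

Each $\operatorname{ri}Q_v$ is then open in $A$, because its complement in $A$ consists of $Q_v\setminus\operatorname{ri}Q_v$ and the other $Q_{v'}$. An *$\varepsilon$-small subset* of $A$, in the sense of [8], is a set of the form

$$
O_\varepsilon=\bigcup_v\{y\in Q_v: d(y,Q_v\setminus\operatorname{ri}Q_v)<\varepsilon\}\tag{2.1}
$$

for some partition of $A$.

**Lemma 2.3.** *Let $A\subset\mathbb R^n$ be a polyhedron and $D_1,\dots,D_p\subset\mathbb R^n$ convex polyhedra. Then $A$ has a partition $Q_1,\dots,Q_\nu$ such that $Q_v\subset D_i$ whenever $\operatorname{ri}Q_v$ meets $D_i$.*

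*Proof.* List all the affine functions that define the $D_i$ and the convex polyhedra making up $A$. A *cell* is a nonempty set obtained by prescribing the sign ($-$, $0$ or $+$) of every function in the list. There are finitely many cells, and $A$ and the $D_i$ are unions of cells.

A cell $\sigma$ is convex and relatively open, and its closure is obtained by making its strict inequalities weak. Thus $\operatorname{cl}\sigma$ is a convex polyhedron, is a union of cells, and has relative interior $\sigma$.

Let $Q_1,\dots,Q_\nu$ be the maximal sets among the closures of the cells in $A$. Their union is $A$. A closed union of cells that meets the cell $\operatorname{ri}Q_v$ contains it, and so contains $Q_v$. Applied to $D_i$, this gives the stated property. Applied to $Q_{v'}$, it gives $\operatorname{ri}Q_v\cap Q_{v'}=\emptyset$ for $v'\neq v$, by maximality. $\square$

## 3. Uniform weak sharp minima for polyhedral orders

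Fix a polyhedral cone $K=\{c\in\mathbb R^n:Ec\ge0\}$, where $E$ is a matrix. Define maps into a common space $\mathbb R^m$ by

$$
g(x):=(Ef(x),\varphi_1(x),\dots,\varphi_k(x)),\qquad Ty:=(Ey,0),
$$

and put

$$
M(y):=\{x:g(x)\le Ty\}=\Omega\cap f^{-1}(y-K),\qquad \rho(x,y):=\|[g(x)-Ty]_+\|.
$$

If $K=C=\mathbb R^n_+$ and $E$ is the identity, then $M=S$ and $\rho=\psi$. In all cases,

$$
\rho(x,y)\le\|T\|\,\|y-y'\|\qquad\text{whenever }x\in M(y').\tag{3.1}
$$

Let $P_1,\dots,P_p$ be the pieces of $g$, and let

$$
D_i:=\{y:M(y)\cap P_i\neq\emptyset\}=T^{-1}\big(g(P_i)+\mathbb R^m_+\big).
$$

The union of the $D_i$ is $Z+K$. By Lemma 2.1, each $D_i$ is a convex polyhedron, and there is $H>0$ such that, for all $i$,

$$
x\in M(y)+H\rho(x,y)B_X\qquad\text{whenever }x\in P_i\text{ and }y\in D_i.\tag{3.2}
$$

**Lemma 3.1.** *Every polyhedron $A\subset Z+K$ has a partition $Q_1,\dots,Q_\nu$ such that, with $L:=H\|T\|$,*

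$$
M(y')\subset M(y)+L\|y-y'\|B_X\qquad\text{for all }v,\ y'\in\operatorname{ri}Q_v\text{ and }y\in Q_v.
$$

*Proof.* Take the partition of Lemma 2.3. Let $x\in M(y')$, and choose $i$ with $x\in P_i$. Then $y'\in D_i$, so $y\in Q_v\subset D_i$. Now combine (3.2) and (3.1). $\square$

The next theorem is the main result.

**Theorem 3.2.** *Let $A\subset Z+K$ be a polyhedron, and let $W$ be any set with $A\subset W\subset\mathbb R^n$. The following are equivalent.*

(i) *$M$ is inner semicontinuous on $A$.*

(ii) *For each $r>0$ there is $\kappa>0$ such that $\kappa\,d(x,M(y))\le\rho(x,y)$ for all $x\in rB_X$ and $y\in A\cap rB$.*

(iii) *For each $r>0$ there is $L_r>0$ such that $M(y)\cap rB_X\subset M(y')+L_r\|y-y'\|B_X$ for all $y\in W$ and $y'\in A\cap rB$.*

(iv) *There is $\tau>0$ such that $d(x,M(y))\le\tau(1+\|x\|)\rho(x,y)$ for all $x\in X$ and $y\in A$.*

*Proof.* The implications (iv)$\Rightarrow$(ii) and (iii)$\Rightarrow$(i) are immediate. By (3.1), (ii) implies (iii) with any $L_r>\|T\|/\kappa$.

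Assume (i). It suffices to prove (iv) for $y$ in one member $Q$ of the partition in Lemma 3.1. First we claim that

$$
d(x',M(y))\le L\|y-y'\|\qquad\text{for all }y,y'\in Q\text{ and }x'\in M(y').\tag{3.3}
$$

Choose $y_s\in\operatorname{ri}Q$ with $y_s\to y'$. By (i), there are $x_s\in M(y_s)$ with $x_s\to x'$. Lemma 3.1 gives $d(x_s,M(y))\le L\|y-y_s\|$, and (3.3) follows in the limit.

Apply Lemma 2.2 to the piecewise linear map $(x,y)\mapsto g(x)-Ty$ on $X\times Q$, with the sum norm. Call the resulting constants $H'$ and $\delta$, and let $(x,y)\in X\times Q$.

Suppose that $\rho(x,y)<\delta$. Then there are $y'\in Q$ and $x'\in M(y')$ with $\|x-x'\|+\|y-y'\|\le H'\rho(x,y)$. By (3.3),

$$
d(x,M(y))\le\|x-x'\|+L\|y-y'\|\le(1+L)H'\rho(x,y).
$$

Suppose instead that $\rho(x,y)\ge\delta$. Fix points $u_i\in P_i$, independently of $x$ and $y$. Since $g$ grows at most linearly, there is $\beta$ such that

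$$
\|u-u_i\|+H\|g(u)-g(u_i)\|\le\beta(1+\|u\|)\qquad\text{for all }u\in X\text{ and all }i.
$$

Choose $i$ with $y\in D_i$. By (3.2) at $u_i$,

$$
d(x,M(y))\le\|x-u_i\|+H\rho(u_i,y)\le\beta(1+\|x\|)+H\rho(x,y)\le\Big(\frac\beta\delta+H\Big)(1+\|x\|)\rho(x,y).
$$

The two cases together give (iv). $\square$

Error bounds with a factor growing in $\|x\|$ are familiar in other settings [9]. Here the linear growth cannot be improved. For $X=\mathbb R$, $K=\mathbb R_+$, $f(x)=\min\{|x|,1\}$, no constraints and $A=\{0\}$, one has $d(x,M(0))=|x|\,\rho(x,0)$ whenever $|x|\ge1$.

Without inner semicontinuity, the following remains true.

**Theorem 3.3.** *Let $A\subset Z+K$ be a polyhedron, and let $Q_1,\dots,Q_\nu$ and $L$ be as in Lemma 3.1.*

(i) *For each $\hat y\in\bigcup_v\operatorname{ri}Q_v$ there is $\eta>0$ such that*

$$
M(y')\subset M(y)+L\|y-y'\|B_X\qquad\text{for all }y,y'\in A\cap(\hat y+\eta B).
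$$

(ii) *Let $\varepsilon,r>0$, and let $O_\varepsilon$ be given by (2.1). There is $\kappa>0$ such that $\kappa\,d(x,M(y))\le\rho(x,y)$ for all $x\in rB_X$ and $y\in(A\setminus O_\varepsilon)\cap rB$.*

*Proof.* Since $\operatorname{ri}Q_v$ is open in $A$, (i) follows from Lemma 3.1. For (ii), the set $(A\setminus O_\varepsilon)\cap rB$ lies in

$$
rB\cap\bigcup_v\{y\in Q_v:d(y,Q_v\setminus\operatorname{ri}Q_v)\ge\varepsilon\},
$$

which is a compact subset of $\bigcup_v\operatorname{ri}Q_v$. Cover it by finitely many of the sets $A\cap(\hat y+\eta B)$ from (i). Each of these is a polyhedron on which $M$ is inner semicontinuous, so Theorem 3.2 applies to each. $\square$

**Corollary 3.4.** *Let $C=\mathbb R^n_+$. Then $V_w$ is a polyhedron. For every polyhedron $A\subset V_w$, Theorems 3.2 and 3.3 hold with $M=S$, $\rho=\psi$ and $W=V_w$. In particular, (P) has near uniform bounded weak sharp minima on $V_w$.*

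*Proof.* Only the first assertion, which is known [13, 15], needs an argument. By Lemma 2.1, $Z$ is the union of the convex polyhedra $Z_i:=f(\Omega\cap P_i)$. We have

$$
V_w=Z\setminus\bigcup_i(Z_i+\operatorname{int}\mathbb R^n_+)=Z\setminus\bigcup_i\operatorname{int}(Z_i+\mathbb R^n_+).
$$

The complement of the interior of a convex polyhedron is a polyhedron, so $V_w$ is an intersection of finitely many polyhedra. $\square$

## 4. General ordering cones

Now $C$ is any closed convex pointed cone. Let $C^+$ be the set of linear functionals that are nonnegative on $C$, and $C^{+i}$ the set of those that are positive on $C\setminus\{0\}$.

The next lemma is classical for a convex polyhedron ordered by $\mathbb R^n_+$ [1]. Successive supporting functionals have been used before to describe Pareto points; see, for example, [3].

**Lemma 4.1.** *Let $Z$ be a polyhedron and $C$ a closed convex pointed cone in a finite-dimensional space, with $Z+C$ convex. If $Z\cap(y-C)=\{y\}$, then $y$ minimizes some $\lambda\in C^{+i}$ over $Z$.*

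*Proof.* Translate so that $y=0$, and use induction on the dimension of the space. If $C=\{0\}$, which includes dimension zero, take $\lambda=0$.

Otherwise $0$ is a boundary point of $Z+C$, since $Z+C$ does not meet $-C\setminus\{0\}$. So some linear functional $a\ne0$ is nonnegative on $Z+C$, and hence on $Z$ and on $C$. Put $Z'=Z\cap\ker a$ and $C'=C\cap\ker a$. The set $Z'+C'=(Z+C)\cap\ker a$ is convex. By induction, some linear functional $b$ is nonnegative on $Z'$ and positive on $C'\setminus\{0\}$. Extend $b$ to the whole space, and let $\lambda=b+Na$ with $N$ large.

The functional $a$ is positive on the compact set $\{c\in C:\|c\|=1,\ b(c)\le0\}$. Hence $\lambda\in C^{+i}$ for large $N$.

Apply Lemma 2.2 to $a$ on $Z$. Each $z\in Z$ with $a(z)<\delta$ lies within $Ha(z)$ of a point of $Z'$. Therefore $b(z)\ge-\|b\|Ha(z)$, and $\lambda(z)\ge0$ once $N\ge\|b\|H$.

If $z\in Z$, $c\in C$ and $a(z+c)<\delta$, then $a(z)<\delta$, so $\lambda(z+c)\ge0$. Thus $0$ is a local minimizer of $\lambda$ on the convex set $Z+C$, and hence a global one. $\square$

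**Theorem 4.2.** *Suppose that $Z+C$ is convex, where $Z=f(\Omega)$. Then $V$ is a polyhedron, and there is a pointed polyhedral cone $K\supset C$ such that replacing $C$ by $K$ changes neither $V$ nor $V_w$.*

*Proof.* Write $Z$ as a finite union of convex polyhedra $Z_i$. For a linear functional $\lambda$, let $F(\lambda)$ be the set of its minimizers over $Z$. This set meets each $Z_i$ in a face, possibly empty. Hence each $F(\lambda)$ is a polyhedron, and only finitely many such sets occur.

Clearly $F(\lambda)\subset V$ for $\lambda\in C^{+i}$. Lemma 4.1 therefore gives a finite set $\Lambda\subset C^{+i}$ with $V=\bigcup_{\lambda\in\Lambda}F(\lambda)$. We may take $\Lambda\neq\emptyset$, since Lemma 4.1 applied to $\{0\}$ shows that $C^{+i}\ne\emptyset$. By compactness, for large $N$,

$$
C\subset K_0:=\{c:\|c\|\le N\lambda(c)\text{ for all }\lambda\in\Lambda\}.
$$

The cone $K_0$ is pointed and polyhedral, and every $\lambda\in\Lambda$ is positive on $K_0\setminus\{0\}$. So all points of $V$ remain Pareto optimal for any cone between $C$ and $K_0$. Enlarging the cone creates no new Pareto or weak Pareto values. It remains to choose $K$ between $C$ and $K_0$ so that no point of $V_w$ is lost.

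If $\operatorname{int}C=\emptyset$, take $K=K_0\cap\operatorname{span}C$, whose interior is also empty. Otherwise, separating $Z+C$ from $y-\operatorname{int}C$ shows that each $y\in V_w$ lies in some $F(\mu)$ with $\mu\in C^+\setminus\{0\}$. Finitely many such sets $F(\mu_1),\dots,F(\mu_q)$ cover $V_w$. Take

$$
K=\{c\in K_0:\mu_1(c)\ge0,\dots,\mu_q(c)\ge0\}.
$$

Each $\mu_l$ is positive on $\operatorname{int}K$, so the points of $F(\mu_l)$ are weakly Pareto optimal for $K$. $\square$

The solution sets $\Omega\cap f^{-1}(V)$ and $\Omega\cap f^{-1}(V_w)$ are unchanged as well. Convex-likeness and convexity of $f$ pass from $C$ to the larger cone $K$. This gives all of [8, Theorem 4.1].

*Remark.* The proof in [8] treats the convex hull of $Z$ as a convex polyhedron, but this hull need not be closed. An example is $Z=\{(0,0)\}\cup(\{1\}\times\mathbb R_+)$, for which $Z+\mathbb R^2_+$ is convex. The argument above does not use the hull.

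Take $K=\{c:Ec\ge0\}$ from Theorem 4.2, and define $M$ and $\rho$ as in Section 3. Then

$$
M(y)=\Omega\cap f^{-1}(y)=S(y)\quad(y\in V),\qquad \rho\le\max\{1,\|E\|\}\,\psi.\tag{4.1}
$$

The equalities hold because $y$ is Pareto optimal for both cones. For the inequality, each $c\in C$ has $Ec\ge0$, so $\|[E(f(x)-y)]_+\|\le\|E\|\,\|f(x)-y+c\|$. Now take the infimum over $c$.

**Theorem 4.3.** *Suppose that $Z+C$ is convex.*

(i) *There are a partition $Q_1,\dots,Q_\nu$ of $V$ and a constant $L$ such that each $\hat y\in\bigcup_v\operatorname{ri}Q_v$ admits $\eta>0$ with*

$$
S(y')\subset S(y)+L\|y-y'\|B_X\qquad\text{for all }y,y'\in V\cap(\hat y+\eta B).
$$

(ii) *Problem (P) has uniform bounded weak sharp minima on $V$ if and only if $S$ is inner semicontinuous on $V$. In that case, some $\tau>0$ satisfies $d(x,S(y))\le\tau(1+\|x\|)\psi(x,y)$ on $X\times V$.*

(iii) *Problem (P) has near uniform bounded weak sharp minima on $V$.*

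*Proof.* Apply Theorems 3.2 and 3.3 to the polyhedron $A=V$, and use (4.1). For the necessity in (ii), use (1.1) and the fact that $\psi(x,y')\le\|y-y'\|$ when $x\in S(y)$. $\square$

**Theorem 4.4.** *Suppose that the $\varphi_j$ are convex and that $f$ is $C$-convex, that is,*

$$
tf(x)+(1-t)f(x')-f(tx+(1-t)x')\in C\qquad(x,x'\in X,\ t\in[0,1]).
$$

*Then (P) has uniform global weak sharp minima on $V$. If $C=\mathbb R^n_+$, the same holds on $V_w$.*

*Proof.* The hypotheses make $Z+C$ convex, so (4.1) is available. The rows of $E$ are nonnegative on $C$. Hence every component $g_l$ of $g$ is convex.

The pieces of $g$ with nonempty interior cover $X$, since their union is closed and the finitely many other pieces are nowhere dense. On such a piece $P_i$, the function $g_l$ agrees with an affine function $h_{li}$, and convexity gives $h_{li}\le g_l$ on $X$. Thus $g_l=\max_i h_{li}$, the maximum being taken over these pieces.

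So $M(y)$ is the solution set of the affine system $h_{li}(x)\le(Ty)_l$, and each of these inequalities is violated by at most $\rho(x,y)$. Lemma 2.1 with $P=X$ gives $\tau>0$ such that

$$
d(x,M(y))\le\tau\rho(x,y)\qquad\text{for all }x\in X\text{ and }y\in Z+K.
$$

The first assertion follows from (4.1). For the second, run the same argument with $K=\mathbb R^n_+$ and $E$ the identity. $\square$

## 5. Conclusions

For piecewise linear data, Hoffman's bound applies directly whenever $x$ lies in a piece that meets the solution set of $y$. The pieces that do so stay the same on the relative interior of each member of a finite partition. Inner semicontinuity is needed only to reach the boundaries of those members. When the objective is convex-like, Lemma 4.1 reduces a general ordering cone to a polyhedral one. The constants are expressed through Hoffman constants of finitely many linear systems, and we have not tried to optimize them.
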